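\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bM}{\mathbf M}
\newcommand{\bC}{\mathbf C}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bK}{\mathbf K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}

\title{Identifiability of Gaussian Stationary Diffusions\\ with Feedback and Hidden Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a large sparse causal network can be identified from the stationary covariance of a Gaussian diffusion in the presence of hidden confounders. The graph, the noise covariance, and the hidden structure are all unknown. Feedback cycles are allowed, and so is correlated noise between nonadjacent nodes. Suppose that the observed network has degrees at most $k$ and contains a node that reaches all others. For generic parameters with $r$ hidden variables attached in an arbitrary way, every model of the same class with the same observed covariance has the same observed drift, up to the unit of time and a matrix of rank at most $2r$. This bound is optimal within a factor of two. For fixed $k$, the result permits $r$ of order $\sqrt p$, where $p$ is the number of observed nodes, and it extends to arbitrarily many further hidden variables acting on a constant fraction of the nodes. If each of the $r$ hidden variables has at least a constant multiple of $r^2k^3$ observed children, the low rank ambiguity disappears. The observed graph and the number $r$ are then determined exactly, and the observed drift and noise are determined up to the unit of time. For exogenous confounders we find all equivalent models. Apart from changes of hidden coordinates and of the unit of time, they are indexed by one skew symmetric $r\times r$ matrix.
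\end{abstract}

\section{Introduction}

We study the recovery of a causal network from independent snapshots of a system in equilibrium. The system is the Ornstein--Uhlenbeck process
\begin{equation}
dX_t=\bM X_t\,dt+\bC^{1/2}dW_t ,
\label{eq:sde}
\end{equation}
where all eigenvalues of $\bM$ have negative real part and $\bC\succ0$. A nonzero entry $\bM_{ij}$ is a direct effect $j\to i$. The stationary law is $\mathcal N(0,\bS)$, where
\begin{equation}
\bM\bS+\bS\bM^\top+\bC=0.
\label{eq:lyap}
\end{equation}
These graphical continuous Lyapunov models were introduced in~\cite{fitch,varando}. They give feedback loops a direct meaning, and they suit experiments, such as single cell measurements, in which each unit can be observed only once. Estimators were developed in~\cite{varando,lasso,lorch}. The basic theoretical question is whether the stationary law determines the network.

Most answers assume that every coordinate is observed. Dettling et al.~\cite{dettling} showed that the drift is identifiable when $\bC$ is known and the graph is known and has no two-cycles. Am\'endola et al.~\cite{amendola} characterized equivalence of acyclic graphs for known diagonal $\bC$, and posed the extension to simple cyclic graphs and to correlated noise as a problem. Boege et al.~\cite{boege} showed that the graph implies no conditional independence beyond what follows from marginal independence, so independence tests reveal little of it. Recke and Hansen~\cite{recke} identify the drift of any connected graph generically and up to scale, but they need non-Gaussian noise and higher cumulants.

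Less is known when some variables are hidden. Garcez Vicente and Salehkaleybar~\cite{vicente} study identifiability of drift parameters for a given graph with reciprocal interactions and latent variables, and van Seeventer and Salehkaleybar~\cite{sign} study the signs of effects for a given graph. In static Gaussian models, a few hidden variables with many children can be removed by a sparse plus low rank decomposition. This recovers an undirected graph~\cite{cpw} or a Markov equivalence class of acyclic graphs~\cite{frot}. We know of no earlier result that identifies an unknown directed graph from a partially observed Gaussian stationary diffusion.

The difficulty comes from skew symmetric perturbations. For every skew symmetric $\bK$, the drift $\bM+\bK\bS^{-1}$ has the same stationary law as $\bM$~\cite{barnett,hwang}. If all variables are observed and two candidate graphs are fixed, deciding whether such a perturbation connects them is a linear problem. With hidden variables, the unobserved blocks of $\bS$ are also unknown, and so is their size. The problem becomes nonlinear, and a competing model gains order $p$ free parameters with each hidden variable.

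We show that sparsity of the observed network overcomes this freedom. Split the coordinates into an observed set $O$, with $|O|=p$, and a hidden set $Z$, and write
$$
\bM=\begin{pmatrix}M&B\\F&D\end{pmatrix},\qquad
\bS=\begin{pmatrix}\Sigma&\Gamma\\\Gamma^\top&T\end{pmatrix},\qquad C=\bC_{OO}.
$$
Only $\Sigma$ is available. The observed block of~\eqref{eq:lyap} is
\begin{equation}
M\Sigma+\Sigma M^\top+C+L=0,\qquad L:=B\Gamma^\top+\Gamma B^\top .
\label{eq:obs}
\end{equation}
We analyze the sparse solutions $M$ of this equation when $C$ is sparse and $L$ has low rank. This gives three results.

\begin{itemize}
\item For an arbitrary hidden structure, the observed drift is generically determined up to scale, a low rank term, and the rows exposed to unrestricted hidden input (Theorem~\ref{thm:general}). Each of these ambiguities is unavoidable (Proposition~\ref{prop:sharp}).
\item If every hidden variable has enough observed children, then $M$ and $C$ are determined up to a common scale, and the number of hidden variables is determined as well (Theorem~\ref{thm:exact}). The required number of children does not depend on $p$.
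\item If the hidden variables are also exogenous, then the joint law of the observed and hidden variables is determined up to a change of hidden coordinates. The only other freedom, besides the unit of time, is a skew symmetric perturbation of the hidden columns of the drift (Theorem~\ref{thm:fiber}).
\end{itemize}

Section~\ref{sec:general} treats arbitrary hidden structure, and Section~\ref{sec:exact} treats exact identification. Appendix~\ref{app:main} proves these results, and Appendix~\ref{app:lemmas} proves the lemmas on which they rest.

A \emph{model} is a pair $(\bM,\bC)$ as in~\eqref{eq:sde}, indexed by $O\cup Z$ for some finite set $Z$. The blocks of a competing model carry primes. Fix integers $k\geq1$ and $r,h\geq0$.

\begin{definition}
\label{def:class}
A model belongs to the class $\mathcal S(k,r,h)$ if it has the following properties.
\begin{enumerate}[(a)]
\item Every row and every column of $M$ and of $C$ has at most $k$ nonzero off-diagonal entries.
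\item $M_{ij}C_{ij}=0$ for all $i\neq j$.
\item There is a set $\mathcal E\subseteq O$ of at most $h$ \emph{exposed} nodes such that $\rank B_{O\setminus\mathcal E,Z}\leq r$.
\end{enumerate}
\end{definition}

Property (b) is the bow-free condition of structural equation modeling~\cite{brito}, and it holds whenever $C$ is diagonal. Property (c) allows $r$ hidden variables to act on all observed nodes, and any number of others to act on $\mathcal E$. The blocks $F$ and $D$ and the remaining blocks of $\bC$ are unrestricted.

The true model is supported on a mixed graph $G$ with node set $O\cup Z$. For $i\neq j$, the entry $\bM_{ij}$ may be nonzero only if $j\to i$ is in $G$, and $\bC_{ij}$ only if $i\leftrightarrow j$ is in $G$. These models form an open subset $\Theta_G$ of a linear space. A statement holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial on this space. In particular, it then holds almost everywhere on $\Theta_G$.

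\begin{assumption}
\label{ass:graph}
Each observed node has at most $k$ observed parents, at most $k$ observed children, and at most $k$ bidirected edges to observed nodes. No two observed nodes are joined by both a directed and a bidirected edge. There are a set of at most $r$ hidden nodes and a set $\mathcal E$ of at most $h$ observed nodes that together meet every directed edge from $Z$ to $O$.
\end{assumption}

Under this assumption, $\Theta_G\subseteq\mathcal S(k,r,h)$. An \emph{out-tree} is a directed tree whose edges point away from its root. Put
\begin{equation}
s:=2k+1,\qquad u:=(4r+1)s,\qquad m:=13u^2s=13(4r+1)^2(2k+1)^3.
\label{eq:constants}
\end{equation}

\begin{assumption}
\label{ass:tree}
The graph $G$ contains an out-tree $\mathcal T$ that includes all observed nodes and has at least $2h+m$ pairwise disjoint edges with both ends observed.
\end{assumption}

We call the observed graph \emph{rooted} if one observed node reaches all others by directed paths within $O$. Every strongly connected graph is rooted. In the rooted case, the edges of a spanning out-tree of $O$ can be properly colored with $k+1$ colors. Hence Assumption~\ref{ass:tree} holds as soon as
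\begin{equation}
p>(k+1)(2h+m).
\label{eq:size}
\end{equation}
For fixed $k$, this permits $h$ proportional to $p$ and $r$ proportional to $\sqrt p$.

Our first lemma shows that nothing is lost by keeping only the block~\eqref{eq:obs} of the Lyapunov equation.

\begin{lemma}
\label{lem:realize}
Suppose that $\Sigma\succ0$, $C\succ0$, and real matrices $M,B,\Gamma$ satisfy~\eqref{eq:obs}. Then some model has these blocks and has $\bC=\operatorname{diag}(C,\Id)$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{pf:realize}.
\end{proof}

\section{Identifiability under Arbitrary Hidden Structure}
\label{sec:general}

In the next theorem, only the true parameters are generic. The competing model is arbitrary within its class, and its graph and number of hidden variables need not be the true ones.

\begin{theorem}
\label{thm:general}
Under Assumptions~\ref{ass:graph} and~\ref{ass:tree}, the following holds for generic $(\bM,\bC)\in\Theta_G$. Let $(\bM',\bC')\in\mathcal S(k,r,h)$ have exposed set $\mathcal E'$ and observed covariance $\Sigma'=\Sigma$. Put $A=O\setminus(\mathcal E\cup\mathcal E')$. Then there is $\alpha>0$ such that
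\begin{equation}
\rank\,(M'-\alpha M)_{A,O}\leq2r.
\label{eq:rankbound}
\end{equation}
In particular, $M'$ and $\alpha M$ differ in at most $2h+2r(2k+1)$ rows.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{pf:general}.
\end{proof}

The factor $\alpha$ is a change of the unit of time, which no stationary law can detect. Outside the exceptional rows, both models give each observed node the same observed parents, with the same signs and relative strengths.

The proof has two stages. On a tree, we reveal the nodes one at a time. All but boundedly many rows of a competing drift are determined by the rows revealed earlier. A count of transcendence degrees then gives a parent and a child whose parameters are algebraically independent of those earlier rows. The equations at this pair force the earlier rows to be, with few exceptions, a common multiple of the true ones. The second stage passes from trees to general graphs. Specializing to a subgraph is standard for linear rank conditions~\cite{dettling,boege,recke}. Here the exceptional rows may degenerate at different rates, so we rescale by an order statistic of the row norms before taking a limit.

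The following examples explain the form of the conclusion and of the hypotheses.

\begin{proposition}
\label{prop:sharp}
In (i)--(iii), let $(M,C)$ be a model without hidden variables and with covariance $\Sigma$.
\begin{enumerate}[(i)]
\item Let $E$ be any matrix that has rank at most $r$ after $h$ rows are deleted. Then some model with property (c) has observed drift $M+E$, observed noise $C$, and observed covariance $\Sigma$.
\item Let $K$ be skew symmetric and supported on two coordinates. Then $(M+\Sigma K,C)$ and $(M+K\Sigma^{-1},C)$ have covariance $\Sigma$. The first adds at most two parents to each node, and the second adds at most two children.
\item For small $\varepsilon$, the drift $M+\varepsilon M^3$ with noise $C+\varepsilon\bigl(M^2C-MCM^\top+C(M^2)^\top\bigr)$ has covariance $\Sigma$. If $M$ is supported on a directed path and $C$ is diagonal, this model has property (a) with $k=4$.
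\item If a model in $\mathcal S(k,r,h)$ has a diagonal and invertible observed drift $M$, then a model in the same class has observed drift $M^{-1}$ and the same observed covariance.
\end{enumerate}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{pf:sharp}.
\end{proof}

By (i), the rows in $\mathcal E'$ must be excluded, and the bound~\eqref{eq:rankbound} cannot be lowered below $r$. By (ii), both degree bounds on the drift are needed. By (iii), the bow-free condition cannot be dropped. By (iv), it is not enough for the observed nodes to be connected through a hidden parent.

\section{Exact Identifiability under Pervasive Confounding}
\label{sec:exact}

The competitor in Proposition~\ref{prop:sharp}(i) uses spare hidden variables to imitate direct effects. If each true hidden variable has many children, a competitor needs all $r$ of its own to explain the confounding, and none is left for this purpose.

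\begin{assumption}
\label{ass:pervasive}
Assumption~\ref{ass:graph} holds with $h=0$ and $|Z|=r$. The observed graph is rooted, $p>(k+1)m$, and every hidden node has at least $m$ observed children.
\end{assumption}

\subsection{The Observed Drift and Noise}

\begin{theorem}
\label{thm:exact}
Under Assumption~\ref{ass:pervasive}, the following holds for generic $(\bM,\bC)\in\Theta_G$. If $(\bM',\bC')\in\mathcal S(k,r,0)$ and $\Sigma'=\Sigma$, then for some $\alpha>0$,
$$
M'=\alpha M,\qquad C'=\alpha C,\qquad L'=\alpha L,\qquad \rank B'=r.
$$
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{pf:exact}.
\end{proof}

Thus $r$ is the least number of hidden variables with which a model having properties (a) and (b) can produce $\Sigma$. Every such minimal model has the true directed and bidirected edges among the observed nodes. The hidden variables may interact with each other and may receive feedback from the observed nodes. For $r=0$, the theorem identifies a cyclic mixed graph together with its unknown correlated noise. This answers the question in~\cite{amendola} within the class of large, sparse, rooted, bow-free graphs.

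\subsection{The Hidden Dynamics}

We say that the hidden variables of a model are \emph{exogenous} if $F=0$ and $\bC_{OZ}=0$. In this case all equivalent models can be listed.

\begin{theorem}
\label{thm:fiber}
Suppose that Assumption~\ref{ass:pervasive} holds and that all models in $\Theta_G$ have exogenous hidden variables. For generic $(\bM,\bC)\in\Theta_G$, consider any model in $\mathcal S(k,r,0)$ with exactly $r$ hidden variables, all exogenous. It has observed covariance $\Sigma$ if and only if, after an invertible linear change of its hidden coordinates,
\begin{equation}
\bS'=\bS,\qquad \bC'=\alpha\bC,\qquad
\bM'=\alpha\begin{pmatrix}M&B+\Gamma K\\0&D+TK\end{pmatrix}
\label{eq:fiber}
\end{equation}
for some $\alpha>0$ and some skew symmetric $K\in\mathbb R^{r\times r}$. Every such pair $(\alpha,K)$ defines a model in this class.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{pf:fiber}.
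\end{proof}

For a single confounder we have $K=0$. The law of one observed snapshot then determines the whole process, including the relaxation rate of the confounder, up to the unit of time and a rescaling of the hidden coordinate.

\section{Conclusion}

The observed covariance of a large sparse Gaussian diffusion generically determines its causal network despite feedback, unknown correlated noise, and hidden variables. In general this holds up to a set of exceptional rows that cannot be avoided. It holds exactly when the confounders have many children.

These are statements about the population covariance. We have not given a sample complexity bound or an efficient algorithm, and we do not claim that the threshold $m$ is optimal.

\appendix

\section{Technical Details}
\label{app:main}

We first fix notation and state four lemmas, whose proofs are in Appendix~\ref{app:lemmas}.

\paragraph{Patterns.} Throughout, $H,P\subseteq O\times O$ contain the diagonal and have at most $s$ positions in each row and each column. The set $H$ contains the positions that $G$ allows in $M$. The set $P$ is symmetric and contains the positions that $G$ allows in $C$. Write $H_i=\{l:(i,l)\in H\}$ and $P(S)=\{j:(i,j)\in P\text{ for some }i\in S\}$. Thus $S\subseteq P(S)$ and $|P(S)|\leq s|S|$. A matrix of rank $\rho$ has $\rho$ columns that span all the others, so
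\begin{equation}
\text{a matrix of rank at most $\rho$ supported on $H$ has at most $\rho s$ nonzero rows.}
\label{eq:fewrows}
\end{equation}
For $A\subseteq O$ and $N\in\mathbb C^{A\times O}$, let $N_i$ denote row $i$ of $N$, and define the $A\times A$ matrix
$$
Q_\Sigma(N)_{ij}:=(N\Sigma)_{ij}+(N\Sigma)_{ji}.
$$
Let $\rank_PQ$ be the largest order of a nonsingular submatrix $Q_{UV}$ with $(U\times V)\cap P=\emptyset$. This quantity is subadditive, and an upper bound on it is preserved under limits. If $A\cap\mathcal E=\emptyset$, then $B_{A,Z}$ has at most $r$ nonzero columns, and~\eqref{eq:obs} gives
\begin{equation}
\rank_PQ_\Sigma(M_{A,O})\leq2r.
\label{eq:true}
\end{equation}
This also holds for complex parameters supported on $G$, provided that~\eqref{eq:lyap} has a unique solution.

\paragraph{The tree model.} Label the nodes of $\mathcal T$ by $[d]=\{1,\ldots,d\}$ so that the parent $a(v)$ of each $v>1$ precedes $v$. Choose positive numbers $\lambda_v,c_v$, $v\in[d]$, that are algebraically independent over $\mathbb Q$. The \emph{tree model} $\theta_0\in\Theta_G$ has $\bM_{vv}=-\lambda_v$, $\bM_{v,a(v)}=1$, and $\bC_{vv}=c_v$. Nodes outside $\mathcal T$ have drift $-1$ and noise variance $1$, and all other entries vanish. We write $M^0$ and $\Sigma^0$ for its observed blocks. For its leading blocks on $[n]$ we write $\bM_n,\bC_n,\bS_n$.

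The drift is lower triangular, so $\bS_n$ solves the Lyapunov equation of $(\bM_n,\bC_n)$. Its entries therefore lie in the field $\FF_n:=\mathbb Q(\lambda_v,c_v:v\leq n)$. For $v=n+1$, column $v$ of~\eqref{eq:lyap} gives
\begin{equation}
\bS_{[n],v}=\sigma_n(\lambda_v),\qquad
\sigma_n(t):=(t\,\Id-\bM_n)^{-1}\bS_ne_{a(v)},\qquad
\bS_{vv}=\frac{c_v+2\bS_{a(v),v}}{2\lambda_v}.
\label{eq:column}
\end{equation}

\begin{lemma}
\label{lem:minors}
In the tree model, the $n$ coordinates of $\sigma_n(t)$ are linearly independent over $\mathbb C$ for each $1\leq n<d$. Moreover, every square submatrix of $\bS_d$ is nonsingular.
\end{lemma}

\begin{lemma}
\label{lem:spread}
Let $\Sigma^q\to\Sigma^0$ as $q\to\infty$. Let $N^q\in\mathbb C^{A\times O}$ be supported on $H$, with $\rank_PQ_{\Sigma^q}(N^q)\leq\rho$. If $N^q_j\to0$ for at least $2(\rho+1)s$ rows $j$, then at most $\rho s$ rows $i$ satisfy $\liminf_q\|N^q_i\|>0$.
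\end{lemma}

\begin{lemma}
\label{lem:tree}
Let $A\subseteq O\setminus\mathcal E$, and let $N\in\mathbb C^{A\times O}$ be supported on $H$, with $\rank_PQ_{\Sigma^0}(N)\leq4r$. Let $\gamma\in\mathbb C$. Suppose that $\mathcal T$ has $12u^2s$ disjoint edges $j\to v$ with both ends in $A$, each of which satisfies $(j,v)\notin P$ or $N_{vj}=\gamma$. Then there is $\beta\in\mathbb C$ such that $N_i=\beta M^0_i$ for all but at most $6rs$ rows $i\in A$.
\end{lemma}

\begin{lemma}
\label{lem:loadings}
Under Assumption~\ref{ass:pervasive} with $r\geq1$, generic parameters have the following properties.
\begin{enumerate}[(i)]
\item If $J,Y\subseteq O$ and $J$ contains at least $2r+|Y|$ children of each hidden node, then the matrix $[B_{JZ},\Gamma_{JZ},\Sigma_{JY}]$ has full column rank.
\item The matrix $[B,\Gamma,MB]$ has rank $3r$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:realize}}
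\label{pf:realize}

We use the parametrization of~\cite{barnett}. Choose $T$ large enough that $\bS\succ0$. By~\eqref{eq:obs}, the matrix $\bK_{OO}:=M\Sigma+B\Gamma^\top+C/2$ is skew symmetric. Extend it to a skew symmetric $\bK$ by setting $\bK_{OZ}=M\Gamma+BT$ and $\bK_{ZZ}=0$. Then $\bM:=(\bK-\bC/2)\bS^{-1}$ satisfies~\eqref{eq:lyap}, so it is stable by Lyapunov's theorem. The observed rows of $\bK-\bC/2$ equal $[M,B]\bS$. Hence the observed rows of $\bM$ are $[M,B]$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
\label{pf:general}

\paragraph{Reduction to finitely many patterns.} Given a competitor, let $H$ be the union of the positions allowed in $M$ and the support of $M'$. Define $P$ in the same way from $C$ and $C'$. By Assumption~\ref{ass:tree}, there is a set $\Pi$ of $m$ disjoint edges of $\mathcal T$ with both ends in $A$. In particular, $|A|\geq2m$.

If $j\to v$ is in $\Pi$ and $(j,v)\in P$, then $C'_{vj}\neq0$, because $G$ has no edge $j\leftrightarrow v$. Property (b) then gives $M'_{vj}=0$. Together with~\eqref{eq:obs} for the competitor, this shows that $N=M'_{A,O}$ is supported on $H$ and satisfies
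\begin{equation}
\rank_PQ_\Sigma(N)\leq2r,\qquad N_{vj}=0\ \text{ for all $j\to v$ in $\Pi$ with $(j,v)\in P$}.
\label{eq:competitor}
\end{equation}
There are finitely many choices of $(A,H,P,\Pi)$, whatever the number of hidden variables of the competitor. We may therefore fix one.

\paragraph{Few rows differ.} Consider the complex parameters supported on $G$ for which~\eqref{eq:lyap} has a unique solution. Let $\mathcal B$ be the set of those for which some $N\in\mathbb C^{A\times O}$ supported on $H$ satisfies~\eqref{eq:competitor}, while $N-\alpha M_{A,O}$ has more than $4rs$ nonzero rows for every $\alpha\in\mathbb C$. We claim that $\mathcal B$ lies in a proper algebraic subset.

Suppose not. By quantifier elimination over $\mathbb C$, the set $\mathcal B$ is constructible. It then contains a nonempty Zariski open set, and so it is dense in the Euclidean topology. Choose parameters in $\mathcal B$ that converge to $\theta_0$, with observed blocks $M^q,\Sigma^q$ and witnesses $N^q$. We may assume that $M^q_{ii}\neq0$ for all $i$.

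Let the real and imaginary parts of $\alpha_q$ be medians of the real and imaginary parts of the numbers $N^q_{ii}/M^q_{ii}$, $i\in A$. Let $\varepsilon_q>0$ be the $(4rs+1)$-th largest row norm of $N^q-\alpha_qM^q_{A,O}$, and put
$$
E^q:=\bigl(N^q-\alpha_qM^q_{A,O}\bigr)/\varepsilon_q .
$$
By~\eqref{eq:true} and~\eqref{eq:competitor}, $\rank_PQ_{\Sigma^q}(E^q)\leq4r$. Pass to a subsequence along which the ordering of the row norms is fixed, and let $A_0$ be $A$ without the $4rs$ largest rows. The rows in $A_0$ have norm at most one. Along a further subsequence they converge to a matrix $E\in\mathbb C^{A_0\times O}$ with $\rank_PQ_{\Sigma^0}(E)\leq4r$.

At least $m-4rs\geq12u^2s$ edges of $\Pi$ have both ends in $A_0$. For those with $(j,v)\in P$, we have $E^q_{vj}=-(\alpha_q/\varepsilon_q)M^q_{vj}$ and $M^q_{vj}\to1$. All these entries therefore have one common limit $\gamma$. Lemma~\ref{lem:tree} gives $\beta$ such that $E^q_i\to\beta M_i^0$ for all but $10rs$ rows $i\in A$.

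In particular, more than half of the numbers $E^q_{ii}/M^q_{ii}$ converge to $\beta$. Zero is a median of their real parts and of their imaginary parts, so $\beta=0$. Thus at least $2u$ rows of $E^q$ tend to zero, while $4rs+1$ rows have norm at least one. This contradicts Lemma~\ref{lem:spread} with $\rho=4r$, and the claim follows.

A nonzero complex polynomial cannot vanish on the real open set $\Theta_G$. Hence, for generic parameters, every competitor admits $\alpha\in\mathbb C$ such that the set $R$ of nonzero rows of $E:=(M'-\alpha M)_{A,O}$ has size at most $4rs$. Generically the diagonal of $M$ has no zero, so $\alpha$ is real. By Lemma~\ref{lem:minors}, we may also assume that every square submatrix of $\Sigma$ is nonsingular.

\paragraph{The sign and the rank.} Subtracting the two versions of~\eqref{eq:obs} gives
\begin{equation}
Q_\Sigma(E)+(C'-\alpha C)_{AA}=(\alpha L-L')_{AA},
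\label{eq:difference}
\end{equation}
and the right side has rank at most $4r$. On $(A\setminus R)\times(A\setminus R)$, the left side equals $C'-\alpha C$. This would be positive definite if $\alpha\leq0$. Since $|A\setminus R|>4r$, we get $\alpha>0$.

The matrix $E$ has at most $4rs^2$ nonzero columns. Since $|A|\geq12rs^3$, we can choose $J_1\subseteq A\setminus P(R)$ and $J_2\subseteq A\setminus P(R\cup J_1)$, each of size $4rs^2$. On $(R\cup J_1)\times(R\cup J_2)$, the left side of~\eqref{eq:difference} has the form
$$
\begin{pmatrix}*&E_{RO}\Sigma_{OJ_2}\\(E_{RO}\Sigma_{OJ_1})^\top&0\end{pmatrix}.
$$
Both off-diagonal blocks have the same rank as $E$, because all square submatrices of $\Sigma$ are nonsingular. Hence $2\rank E\leq4r$, which is~\eqref{eq:rankbound}. The bound on the number of rows follows from~\eqref{eq:fewrows}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
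\label{pf:sharp}

By Lemma~\ref{lem:realize}, it suffices to verify~\eqref{eq:obs} in each case.

For (i), write $E=E_1E_2^\top$ with $E_2$ of full column rank, and take $B'=-E_1$ and $\Gamma'=\Sigma E_2$. Then $L'=-E\Sigma-\Sigma E^\top$. Any set of rows has the same rank in $B'$ as in $E$, so property (c) holds.

For (ii), the product $M\Sigma$ changes by $\Sigma K\Sigma$ or by $K$, and both are skew symmetric. The matrix $\Sigma K$ has at most two nonzero columns, and $K\Sigma^{-1}$ has at most two nonzero rows.

For (iii), substituting $C=-M\Sigma-\Sigma M^\top$ gives
$$
M^2C-MCM^\top+C(M^2)^\top=-M^3\Sigma-\Sigma(M^3)^\top .
$$
The new noise covariance is positive definite for small $\varepsilon$. On a path with diagonal $C$, it is pentadiagonal, and $M^3$ is lower triangular with three subdiagonals.

For (iv), multiply~\eqref{eq:obs} by $M^{-1}$ on both sides. The result is~\eqref{eq:obs} for $M'=M^{-1}$, $C'=M^{-1}CM^{-1}$, $B'=M^{-1}B$, and $\Gamma'=M^{-1}\Gamma$. \qed

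\subsection{Proof of Theorem~\ref{thm:exact}}
\label{pf:exact}

By~\eqref{eq:size}, Theorem~\ref{thm:general} applies with $A=O$. It gives $\alpha>0$ such that $E=M'-\alpha M$ is supported on a set $R$ of at most $2rs$ rows and a set $Y$ of at most $2rs^2$ columns. Equation~\eqref{eq:difference} becomes
\begin{equation}
L'=\alpha L-E\Sigma-\Sigma E^\top-(C'-\alpha C).
\label{eq:Lprime}
\end{equation}
If $r=0$, then $E=L=L'=0$ and the theorem follows. For $r\geq1$ we use two disjoint sets of rows, as in the identification argument of Anderson and Rubin for factor analysis~\cite{anderson}.

Fix $i,j\in O$, and put $S=R\cup\{i,j\}$ and $w=3rs^2\geq2r+|Y|$. Form $J_1\subseteq O\setminus P(S)$ by selecting $w$ children of each hidden node. Form $J_2\subseteq O\setminus P(S\cup J_1)$ in the same way. This is possible because $m\geq s(2rs+2)+srw+w$. By~\eqref{eq:Lprime},
$$
L'_{J_1J_2}=\alpha L_{J_1J_2},\qquad L'_{SJ_2}=\alpha L_{SJ_2}-E_{SY}\Sigma_{YJ_2}.
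$$
Since $L=[B,\Gamma][\Gamma,B]^\top$, Lemma~\ref{lem:loadings}(i) shows that $L_{J_1J_2}$ has rank $2r$. Its row space is spanned by the columns of $B_{J_2Z}$ and $\Gamma_{J_2Z}$. On the other hand, $\rank L'\leq2\rank B'\leq2r$. Hence $\rank B'=r$, and the rows of $L'_{SJ_2}$ lie in this row space. So do the rows of $L_{SJ_2}$, and therefore those of $E_{SY}\Sigma_{YJ_2}$. Lemma~\ref{lem:loadings}(i) now gives $E=0$.

It follows that $L'$ and $\alpha L$ agree on the blocks $J_1\times J_2$, $S\times J_2$, and $J_1\times S$. Each matrix has the same rank as its $J_1\times J_2$ block. Its Schur complement with respect to a maximal nonsingular submatrix of that block is therefore zero, so these three blocks determine the block $S\times S$. Thus $L'_{ij}=\alpha L_{ij}$. Since $i$ and $j$ were arbitrary, $L'=\alpha L$, and~\eqref{eq:Lprime} gives $C'=\alpha C$. \qed

\subsection{Proof of Theorem~\ref{thm:fiber}}
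\label{pf:fiber}

The drift in~\eqref{eq:fiber} is $\alpha(\bM+\bS\bK)$, where $\bK=\operatorname{diag}(0,K)$. Since $\bS\bK\bS$ is skew symmetric, this drift satisfies~\eqref{eq:lyap} with covariance $\bS$ and noise $\alpha\bC$. It is therefore stable, and it defines a model in the stated class.

Conversely, let a model in this class have observed covariance $\Sigma$. Apply Theorem~\ref{thm:exact} and divide $(\bM',\bC')$ by $\alpha$, so that $M'=M$ and $L'=L$. We may assume that $r\geq1$. By Lemma~\ref{lem:loadings}(ii), the column space $\mathcal V$ of $L$ has dimension $2r$. Both $[B,\Gamma]$ and $[B',\Gamma']$ are therefore bases of $\mathcal V$. The $O\times Z$ blocks of the two Lyapunov equations are
\begin{equation}
M\Gamma+BT+\Gamma D^\top=0,\qquad M\Gamma'+B'T'+\Gamma'D'^\top=0.
\label{eq:cross}
\end{equation}
Thus $M$ maps the columns of $\Gamma$ and of $\Gamma'$ into $\mathcal V$. By Lemma~\ref{lem:loadings}(ii), the space $\{x\in\mathcal V:Mx\in\mathcal V\}$ is exactly the column space of $\Gamma$. After a change of hidden coordinates, we may therefore assume that $\Gamma'=\Gamma$.

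Now $L'=L$ reads $(B'-B)\Gamma^\top+\Gamma(B'-B)^\top=0$. Since $\Gamma$ has full column rank, $y^\top\Gamma=0$ implies $y^\top(B'-B)=0$. Hence $B'=B+\Gamma K$ for some $K$, and substitution gives $K+K^\top=0$. Subtracting the equations in~\eqref{eq:cross} yields
$$
B(T'-T)+\Gamma\bigl(KT'+D'^\top-D^\top\bigr)=0.
$$
Therefore $T'=T$ and $D'=D+TK$. Finally,~\eqref{eq:lyap} gives $\bC'=\bC$. \qed

\section{Proofs of the Supporting Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:minors}}

Put $a=a(n+1)$. The matrix $\bM_n$ has the distinct eigenvalues $-\lambda_j$, $j\leq n$. Let $w_j$ be the left eigenvector with $w_j(j)=1$. The residue of $\sigma_n$ at $-\lambda_j$ is a nonzero right eigenvector multiplied by $w_j^\top\bS_ne_a$. If all these scalars are nonzero, the residues form a basis, and the first assertion follows.

Multiplying the Lyapunov equation by $w_j^\top$ gives $w_j^\top\bS_n(\lambda_j\Id-\bM_n^\top)=w_j^\top\bC_n$. Hence
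$$
w_j^\top\bS_ne_a=\sum_{i\leq n}c_i\,w_j(i)\,\bigl[(\lambda_j\Id-\bM_n)^{-1}\bigr]_{ai}.
$$
The coefficients of the $c_i$ depend only on the $\lambda$'s. We have $w_j(1)=\prod_i(\lambda_i-\lambda_j)^{-1}$, where $i$ runs over the proper ancestors of $j$. Also $[(\lambda_j\Id-\bM_n)^{-1}]_{a1}=\prod_i(\lambda_i+\lambda_j)^{-1}$, where $i$ runs over the path from the root to $a$. The coefficient of $c_1$ is thus nonzero, and by algebraic independence so is the sum.

For the second assertion, we use induction on the order of a minor $\det\bS_{IJ}$, starting from the empty minor. Let $v=\max(I\cup J)$. If $v\in I\cap J$, then $c_v$ occurs only in the entry $\bS_{vv}$. Its coefficient in the determinant is a smaller minor divided by $2\lambda_v$, so the determinant is nonzero. Otherwise we may assume, by symmetry, that $v\in I\setminus J$. Expansion along row $v$ gives a combination of coordinates of $\sigma_{v-1}(\lambda_v)$ whose coefficients are smaller minors, up to sign. These coefficients are nonzero and lie in $\FF_{v-1}$. The combination is nonzero by the first assertion, because $\lambda_v$ is transcendental over $\FF_{v-1}$. \qed

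For the minors that express conditional independence, this nonvanishing also follows from~\cite[Theorem~4.1]{boege}.

\subsection{Proof of Lemma~\ref{lem:spread}}

Suppose that $\rho s+1$ rows have $\liminf_q\|N^q_i\|>0$. Along a subsequence, $N^q_i/\|N^q_i\|\to y_i\neq0$ for each of them. By~\eqref{eq:fewrows}, there is a set $I$ of $\rho+1$ rows whose limits $y_i$ are linearly independent. Their supports cover at most $(\rho+1)s$ nodes.

Choose a set $J$ of $(\rho+1)s$ rows that lie outside $P(I)$ and tend to zero. For $i\in I$,
$$
Q_{\Sigma^q}(N^q)_{iJ}\big/\|N^q_i\|\longrightarrow y_i\Sigma^0_{OJ}.
$$
These limits are linearly independent by Lemma~\ref{lem:minors}. Hence $Q_{\Sigma^q}(N^q)_{IJ}$ has rank $\rho+1$ for large $q$. Since $I\times J$ avoids $P$, this is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Put $\rho=4r$, so that $u=(\rho+1)s$, and write $Q=Q_{\Sigma^0}(N)$. In this proof, $\bM$ and $\bS$ refer to the tree model on $[d]$, and $N$ is extended by zero columns at the hidden nodes of $\mathcal T$. We choose the labeling so that the two ends of each given edge are consecutive. A depth first search that always visits the matched child first produces such a labeling. For $i\in A$ and $0\leq n\leq d$, define
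$$
\last(i):=\max\bigl(\{i\}\cup\operatorname{supp}N_i\bigr),\qquad
R_n:=\{i\in A:\last(i)\leq n\}.
$$
Let $\KK_n\subseteq\mathbb C$ be the field generated by $\FF_n$, $\gamma$, and the entries of the rows $N_i$, $i\in R_n$. The entries of $Q_{R_nR_n}$ lie in $\KK_n$. At most $s$ rows share a value of $\last$, because $(i,\last(i))\in H$.

\paragraph{Step 1: most rows are determined by earlier rows.} Let $n_0$ be the first index with $|R_{n_0}|\geq4u$, and put $J=R_{n_0}$. Then $|J|\leq5u$. The function $n\mapsto\rank_PQ_{R_nR_n}$ is nondecreasing and at most $\rho$. It divides $\{n_0,\ldots,d\}$ into at most $\rho+1$ intervals of constancy, which we call \emph{phases}.

For a phase with first index $n_1$, fix $U,V\subseteq R_{n_1}$ such that $Q_{UV}$ is a nonsingular submatrix of maximal order that avoids $P$. These sets may be empty. Let $n$ be in the phase, and let $i,j\in R_n\setminus P(U\cup V)$ with $(i,j)\notin P$. The submatrix with rows $U\cup\{i\}$ and columns $V\cup\{j\}$ avoids $P$, so it is singular. Therefore
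\begin{equation}
Q_{ij}=Q_{iV}Q_{UV}^{-1}Q_{Uj}.
\label{eq:schur}
\end{equation}

For a row $i$ with $\last(i)$ in this phase, put $J_i=J\setminus P(U\cup V\cup\{i\})$, and let $\mathcal U_i$ be the row space of $Q_{UJ_i}$. Call $i$ \emph{regular} if the following three conditions hold:
\begin{itemize}
\item $\last(i)>n_1$;
\item $i\notin P(U\cup V)$;
\item no nonzero row vector $y$ supported on $H_i$ satisfies $y\bS_{[d],J_i}\in\mathcal U_i$.
\end{itemize}
All other rows, including those in $J$, are \emph{irregular}.

In one phase, at most $s$ rows fail the first condition, and at most $2\rho s$ fail the second. At most $\rho s$ fail the third. Otherwise~\eqref{eq:fewrows} would give $\rho+1$ linearly independent witnesses $y$, with joint support of size at most $u$. The intersection $J'$ of their sets $J_i$ has size at least $4u-2\rho s-u\geq u$. By Lemma~\ref{lem:minors}, the $\rho+1$ vectors $y\bS_{[d],J'}$ would be linearly independent. But they lie in the row space of $Q_{UJ'}$, which has dimension at most $\rho$. In total, there are at most $5u+3u(\rho+1)\leq8u(\rho+1)$ irregular rows.

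If $i$ is regular, then by~\eqref{eq:schur} the row $y=N_i$ satisfies
\begin{equation}
y\bS_{[d],J_i}+\bigl(N_{J_i,[d]}\bS_{[d],i}\bigr)^\top\in\mathcal U_i .
\label{eq:rowsystem}
\end{equation}
By the third condition, it is the only solution supported on $H_i\cap[\last(i)]$. The unique solution of a linear system lies in the field generated by the coefficients. Since $J\subseteq R_{n_1}$, we conclude that
\begin{equation}
\text{the entries of a regular row $N_i$ lie in }\ \KK_{n_1}\bigl(\bS_{ll'}:l\leq\last(i),\ l'\leq n_1\bigr).
\label{eq:field}
\end{equation}

\paragraph{Step 2: most parameters are independent of earlier rows.} Call $v\in[d]$ \emph{good} if $\lambda_v$ and $c_v$ are algebraically independent over $\KK_{v-1}$. Let $b$ be the number of indices that are not good. By~\eqref{eq:field}, the field $\KK_v$ is generated over $\KK_{v-1}$ by $\lambda_v$, $c_v$, and the entries of the irregular rows with $\last(i)=v$. All irregular rows together have at most $8u^2$ nonzero entries. Adding transcendence degrees along the tower of fields gives
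$$
2d\leq\operatorname{trdeg}_{\mathbb Q}\KK_d\leq1+(2d-b)+8u^2 ,
$$
where the first term on the right accounts for $\gamma$. Thus $b\leq9u^2$.

Call a row $i$ \emph{clean} if it is regular and $\last(i)$ is good. Since $s\geq3$, at most $8u(\rho+1)+9u^2s\leq10u^2s$ rows are not clean.

Every clean row satisfies $\last(i)=i$. To see this, suppose that $v=\last(i)>i$, so that $N_{iv}\neq0$. By~\eqref{eq:column} and~\eqref{eq:rowsystem}, the vector $\sigma_{v-1}(\lambda_v)_{J_i}$ lies in the span of $\mathcal U_i$, the vector $N_{J_i,[d]}\bS_{[d],i}$, and the vectors $\bS_{J_i,l}$ with $l\in H_i$ and $l<v$. This span is defined over $\KK_{v-1}$, and its dimension is at most $\rho+s<|J_i|$. Some nonzero linear form over $\KK_{v-1}$ therefore vanishes at $\sigma_{v-1}(\lambda_v)$. Since $v$ is good, it vanishes at $\sigma_{v-1}(t)$ identically in $t$. This contradicts Lemma~\ref{lem:minors}.

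\paragraph{Step 3: the equations at a clean edge.} At least $2u^2s$ of the given edges have two clean ends. Let $j\to v$ be the last of them, and write $j=n+1$ and $v=n+2$. The ends of the other clean edges belong to $R_n$, so $|R_n|\geq3u^2s$. By regularity, neither $j$ nor $v$ starts a phase. Thus $n,j,v$ lie in one phase, whose fixed sets we again denote by $U,V$. Both indices are good, so $\lambda_j,c_j,\lambda_v$ are algebraically independent over $\KK_n$.

Write $a=a(j)$ and $\sigma=\sigma_n$. The entries of~\eqref{eq:lyap} in $[n]\times\{j,v\}$ and the resolvent identity give
\begin{equation}
\bS_{[n],j}=\sigma(\lambda_j),\qquad
\bS_{[n],v}=(\lambda_v\Id-\bM_n)^{-1}\sigma(\lambda_j)=\frac{\sigma(\lambda_j)-\sigma(\lambda_v)}{\lambda_v-\lambda_j}.
\label{eq:twocolumns}
\end{equation}
Put $I=R_n\setminus P(U\cup V\cup\{j,v\})$, so that $|I|\geq3u^2s-2u$. Let $\mathcal W\subseteq\mathbb C^I$ be spanned by the rows of $Q_{UI}$ and by the vectors $\bS_{I,l}$ with $l\in(H_j\cup H_v\cup\{a\})\cap[n]$. This space is defined over $\KK_n$, and $\dim\mathcal W\leq\rho+2s\leq2u$. Choose a matrix $\pi$ over $\KK_n$ that has full row rank and kernel $\mathcal W$. It has at least two rows. Define
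$$
f(t):=\pi\,\sigma(t)_I,\qquad g(t):=\pi\,N_{I,[n]}\,\sigma(t).
$$
By Lemma~\ref{lem:minors}, the coordinates of $f$ are linearly independent. Since $\lambda_j$ and $\lambda_v$ are algebraically independent over $\KK_n$, the vectors $f(\lambda_j)$ and $f(\lambda_v)$ are linearly independent too.

By~\eqref{eq:schur}, both $Q_{jI}$ and $Q_{vI}$ belong to $\mathcal W$. The first inclusion says that $g(\lambda_j)+N_{jj}f(\lambda_j)=0$. Since $\lambda_j$ is transcendental over $\KK_n$, there is a rational function $\nu\in\KK_n(t)$ with
\begin{equation}
N_{jj}=\nu(\lambda_j),\qquad g(t)=-\nu(t)f(t).
\label{eq:nu}
\end{equation}
By~\eqref{eq:twocolumns}, the second inclusion says that
$$
g(\lambda_j)-g(\lambda_v)+(\lambda_v-\lambda_j)N_{vj}f(\lambda_j)+N_{vv}\bigl(f(\lambda_j)-f(\lambda_v)\bigr)=0.
$$
Substituting~\eqref{eq:nu} and comparing the coefficients of $f(\lambda_j)$ and $f(\lambda_v)$, we obtain
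\begin{equation}
N_{vv}=\nu(\lambda_v),\qquad N_{vj}=\frac{\nu(\lambda_j)-\nu(\lambda_v)}{\lambda_v-\lambda_j}.
\label{eq:childrow}
\end{equation}

\paragraph{Step 4: the function $\nu$ is affine.} If $N_{vj}=\gamma$, then~\eqref{eq:childrow} shows that $\nu(t)+\gamma t$ takes the same value at $\lambda_j$ and $\lambda_v$. This function has coefficients in $\KK_n$, so it is constant.

Otherwise $(j,v)\notin P$, and~\eqref{eq:schur} gives $Q_{jv}=Q_{jV}Q_{UV}^{-1}Q_{Uv}$. Put $\KK'=\KK_n(\lambda_j,\lambda_v)$. By~\eqref{eq:field} and~\eqref{eq:twocolumns}, the rows $N_j$ and $N_v$ have entries in $\KK'$. The same then holds for $Q_{jV}$ and $Q_{Uv}$, because $U,V\subseteq R_n$. Hence $Q_{jv}\in\KK'$.

On the other hand, entry $(j,v)$ of~\eqref{eq:lyap} gives $\bS_{jv}=(\bS_{av}+\bS_{jj})/(\lambda_j+\lambda_v)$. From the definition of $Q$, it follows that
$$
Q_{jv}-\left(N_{vj}+\frac{N_{jj}+N_{vv}}{\lambda_j+\lambda_v}\right)\bS_{jj}\in\KK'.
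$$
The number $c_j$ is transcendental over $\KK'$, and by~\eqref{eq:column} so is $\bS_{jj}$. The expression in parentheses must therefore vanish. By~\eqref{eq:nu} and~\eqref{eq:childrow}, this reduces to $\lambda_v\nu(\lambda_j)=\lambda_j\nu(\lambda_v)$. Hence $\nu(t)/t$ is constant.

In both cases, $\nu(t)=-\beta t-\delta$ for some $\beta,\delta\in\KK_n$.

\paragraph{Step 5: identification of the rows.} We have $t\sigma(t)=\bM_n\sigma(t)+\bS_ne_a$ and $\bS_{I,a}\in\mathcal W$. Thus~\eqref{eq:nu} becomes
$$
\pi\,\bigl(N_{I,[n]}-\beta\bM_{I,[n]}-\delta\,\Id_{I,[n]}\bigr)\,\sigma(t)=0 .
$$
By Lemma~\ref{lem:minors}, all columns of the matrix in parentheses lie in $\mathcal W$, so its rank is at most $2u$. The rows of $N$, $\bM$, and $\Id$ indexed by $I$ vanish outside $[n]$, and their observed columns are supported on $H$. By~\eqref{eq:fewrows}, there is a set $I'\subseteq I$ such that
$$
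N_i=\beta M^0_i+\delta e_i^\top\quad\text{for }i\in I',\qquad |I'|\geq3u^2s-2u-2us\geq4u.
$$
Put $E=N-\beta M^0_{A,O}$. By~\eqref{eq:true}, $\rank_PQ_{\Sigma^0}(E)\leq6r$. On $I'\times I'$, the matrix $Q_{\Sigma^0}(E)$ equals $2\delta\Sigma^0$. Since $|I'|\geq(6r+1)(s+1)$, this block contains a square submatrix of order $6r+1$ that avoids $P$. Lemma~\ref{lem:minors} then forces $\delta=0$.

Hence $E$ has at least $4u\geq2(6r+1)s$ zero rows. Lemma~\ref{lem:spread}, applied to the constant sequence $E$ with rank bound $6r$, shows that $E$ has at most $6rs$ nonzero rows. \qed

\subsection{Proof of Lemma~\ref{lem:loadings}}

There are finitely many rank conditions, and each requires a rational function of the parameters to be nonzero. It therefore suffices to verify each condition at one point of $\Theta_G$. Take $F=0$, $D=-\operatorname{diag}(\mu_z)$ with $\mu_z>0$, and diagonal $\bC$ with $\bC_{zz}=2\mu_z$ for $z\in Z$. Then $T=\Id$, and the columns of $\Gamma$ and $B$ are related by
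$$
\Gamma_z=(\mu_z\Id-M)^{-1}B_z .
$$

For (i), let $(M,C)$ be the tree model of a spanning out-tree of $O$, and put $B_z=\varepsilon b_z$. As $\varepsilon\to0$, we have $\Sigma\to\Sigma^0$, while $B/\varepsilon$ and $\Gamma/\varepsilon$ stay fixed. The columns of $\Sigma^0_{JY}$ are linearly independent by Lemma~\ref{lem:minors}. We add two columns for each hidden node in turn.

Let $\mathcal V\subseteq\mathbb R^J$ be the span of the columns chosen before $z$, and let $J_z$ be the set of children of $z$ in $J$. Then $\dim\mathcal V\leq|J_z|-2$. Choose $b_z$ generic among the vectors supported on $J_z$. Then $(b_z)_J\notin\mathcal V$, and coordinate $i\in J_z$ of $(\mu\,\Id-M)^{-1}b_z$ has a pole at $\mu=-\lambda_i$. Since $M$ is lower triangular, no earlier coordinate has this pole. The coordinates in $J_z$ are thus linearly independent functions of $\mu$. As $\mu>0$ varies, the restrictions of this vector to $J$ therefore span a space of dimension at least $|J_z|$. Choose $\mu_z$ so that the restriction lies outside $\mathcal V+\mathbb R(b_z)_J$. Once all hidden nodes are treated, the matrix in (i) has full column rank for small $\varepsilon>0$.

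For (ii), take $M=-\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i>0$. Assign disjoint triples of children to the hidden nodes, and let $B_z$ be the indicator of the triple of $z$. The columns $B_z$, $\Gamma_z$, and $MB_z$ are supported on this triple, where their entries are $1$, $(\mu_z+\lambda_i)^{-1}$, and $-\lambda_i$. After row $i$ is multiplied by $\mu_z+\lambda_i$, these are the values of a basis of the polynomials of degree at most two at three distinct points. The three columns are therefore linearly independent, and the total rank is $3r$. \qed

\end{document}
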